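# A short correctness proof for causal discovery in mixed additive noise models

Claude

*Autonomous unpublished manuscript*

**Abstract**

MERIT learns a causal graph on continuous and categorical variables by regression and independence testing. Its published correctness proof analyzes the hidden paths that arise when categorical variables are omitted from a regression. We replace this analysis by a counting argument: the smallest omitted set that yields an independent residual is closed under taking descendants, so it creates no hidden paths. The resulting proof is elementary and needs neither identifiability of finite mixtures nor additivity in the categorical parents. We also show that the pruning step is incorrect as printed, and we prove its intended guarantees for a repaired version, without faithfulness.

## 1 INTRODUCTION

Data from medicine, economics and engineering often combine measurements with categories. For such data, Yao et al. [2025] introduced the mixed additive noise model (MANM) and the algorithm MERIT. Their main guarantee, Theorem 3, makes three claims at the population level. MERIT orders the continuous variables and the blocks of categorical variables between them. It finds the continuous parents of each categorical variable. Under faithfulness, it finds the categorical parents as well.

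The first claim is the difficult one. MERIT omits categorical variables until some continuous variable has an independent regression residual. An omitted variable may be a confounder or a mediator, in which case the variables that remain need not follow a MANM.

**Related Work.** Peters et al. [2011] reduced multivariate identifiability to the bivariate case by conditioning. Peters et al. [2014, Theorem 34] applied this idea to the last child of a node to justify RESIT, the continuous predecessor of MERIT. Our two lemmas are versions of their arguments, and we prove both in full. Maeda and Shimizu [2021] characterized unobserved causal and backdoor paths through regression residuals, and Pham et al. [2026] extended that theory.

The only earlier proof for MERIT that we know is that of Yao et al. [2025, Appendix D.6]. It treats observed and unobserved paths in three lemmas, adapts the argument of Maeda and Shimizu, and uses identifiability of finite mixtures. It also notes that MERIT tries small omitted sets first, and uses this to keep ancestors from being discarded. Our observation is that the same search order makes the analysis of unobserved paths unnecessary.

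**Contributions.** We obtain the following results.

- A short proof of the first claim, for the unchanged algorithm. It drops Assumption 2 and the first condition of Assumption 3 of Yao et al.
- A counterexample to the second claim as printed, and a proof of the second and third claims once the pruning step is repaired.
- As a by-product, a direct proof of their multivariate identifiability result (Corollary 4).

## 2 BACKGROUND

**Preliminaries.** Let $\mathcal G$ be a directed acyclic graph on a finite set $V$. The parents, descendants and non-descendants of $v$ are $\mathbf{PA}_v$, $\mathbf{DE}_v$ and $\mathbf{ND}_v$. None of these sets contains $v$. In a *causal order*, every edge points forward. A *sink* of $A\subseteq V$ is a node of $A$ with no child in $A$. The set $A$ is *ancestral* if it contains the parents of all its nodes. A directed path that ends in an ancestral set lies entirely in that set.

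**Structural Causal Models.** Node $v$ carries a variable $Z_v$, which is a function of $Z_{\mathbf{PA}_v}$ and a noise $N_v$. The noises are jointly independent. A *mechanism* is such a function together with the law of its noise. The distribution is *faithful* if all its conditional independences come from d-separations in $\mathcal G$.

## 3 MIXED ADDITIVE NOISE MODELS

We write $X_v$ or $Y_v$ for $Z_v$ according to whether it is continuous or categorical. In a MANM,

$$X_v=f_v(Z_{\mathbf{PA}_v})+N_v,\qquad Y_v=\arg\max_{1\le l\le K_v}\big(f_{v,l}(Z_{\mathbf{PA}_v})+N_{v,l}\big).$$

The mechanisms belong to a known class $\mathcal F$, which encodes the functional constraints. Fixing all inputs but one gives a member of the bivariate class $\mathcal F|_2$. As in Definition 1 of Yao et al., the continuous members of $\mathcal F|_2$ are all the mechanisms $g(Z)+N$.

As in their proof, population regression means conditional expectation, so continuous variables are integrable. The residual of $X_k$ on $M\subseteq V\setminus\{k\}$ is

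$$R_k(M)=X_k-\mathbb E[X_k\mid Z_M].$$

We use two of their hypotheses.

**Assumption A** (Restricted bivariate identifiability; their Definitions 3 and 4). *Let $k\to j$ be an edge and let $\mathbf{PA}_j\setminus\{k\}\subseteq S\subseteq\mathbf{ND}_j\setminus\{k\}$. For a non-null set of values $s$, conditionally on $Z_S=s$, the variables $Z_k$ and $Z_j$ are dependent and no mechanism in $\mathcal F|_2$ generates the law of $Z_k$ given $Z_j$.*

**Assumption B** (Instances of conditions 2–4 of their Assumption 3). *Let $k$ be continuous, let $j\in\mathbf{DE}_k$ be categorical, and let $M\subseteq V\setminus\{k\}$. Both $R_k(M)$ and $Y_j$ depend on $N_k$ (conditions 2 and 4), and this makes them dependent on each other (condition 3):*

$$R_k(M)\not\perp\!\!\!\perp Y_j. \tag{1}$$

**Remark 1.** Assumption A is implicit in the statement of their Theorem 3, and is invoked in the proofs of their Lemmas 2 and 4. The proof of their Lemma 4 also applies condition 3 to a residual and a categorical variable, exactly as in (1). Examples 1 and 2 in Appendix B show that the theorem is false if either convention is abandoned.

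## 4 LEARNING ALGORITHM

All tests below are exact. We say that a continuous node $k\in A$ *passes in $A$* if

$$R_k(A\setminus\{k\})\perp\!\!\!\perp Z_{A\setminus\{k\}}.$$

This holds trivially when $A=\{k\}$.

**Causal Order Discovery.** Algorithm 1 of Yao et al. visits the sets of retained categorical variables by decreasing size and stops at the first success. Its population version is therefore as follows.

> **Algorithm 1** Causal order discovery
>
> 1. Set $A=V$ and $\pi=[\ ]$.
> 2. While $A$ contains a continuous node:
>    - Among all continuous $k\in A$ and all sets $H\subseteq A$ of categorical nodes such that $k$ passes in $A\setminus H$, choose a pair $(k,H)$ with $|H|$ smallest.
>    - Set $\pi=[k,H,\pi]$ and $A=A\setminus(H\cup\{k\})$.
> 3. Return $\pi=[A,\pi]$.

The sets $H$ and the final set $A$ are the *categorical blocks*.

**Pruning.** Let $i$ lie in a block $B$, and let $k$ be a continuous node before $B$. Lines 4–5 of their Algorithm 2 discard $k$ as a parent of $i$ if

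$$Y_i\perp\!\!\!\perp X_k\mid Z_{C\cup T}\quad\text{for some }T\subseteq B\setminus\{i\}. \tag{2}$$

Here $C$ consists of the continuous children of $k$ that are not children of $i$. Line 8 finds the adjacencies between categorical nodes, for instance by running the PC algorithm on all variables. Line 9 orients the edges between blocks, and line 10 orders each block using the functional constraints.

Line 10 is not specified further, and we formalize it after the procedure in their experiments. Say that $k\in A$ *fits in $A$* if the law of $Z_k$ given $Z_{A\setminus\{k\}}$ is generated by a mechanism in $\mathcal F$ with no redundant input. An input $q$ is *redundant* if $Z_k\perp\!\!\!\perp Z_q\mid Z_{A\setminus\{k,q\}}$. To order $B$, let $A$ consist of $B$ and all nodes before it. Repeatedly remove from $A$ a node of $B$ that fits in $A$, and list $B$ in reverse order of removal.

Rule (2) has two defects. Without faithfulness, the search over $T$ can discard a true parent (Example 3). Even with faithfulness, $C$ can leave a backdoor path open (Example 4). Both defects disappear if we run line 10 first and then apply the standard test for parents along a causal order [Pearl, 1988].

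> **Algorithm 2′** Repaired pruning
>
> 1. Order each block as in line 10.
> 2. For each categorical $i$ with set of predecessors $U$, return as its parents those $k\in U$ with $Y_i\not\perp\!\!\!\perp Z_k\mid Z_{U\setminus\{k\}}$.

**Theoretical Guarantees.** The three parts of the following theorem correspond to the three original claims.

**Theorem 1.** *Consider a MANM satisfying Assumptions A and B. At the population level, the following hold however ties are broken.*

1. *Algorithm 1 terminates and returns a correct causal order of the continuous nodes and the categorical blocks: no edge points backward in $\pi$. In every round, $H=\mathbf{DE}_k\cap A$.*
2. *Algorithm 2′ finds the continuous parents of every categorical node, and also its categorical parents.*
3. *Under faithfulness, the original Algorithm 2 also finds all parents of the categorical nodes, provided that $C$ in (2) is replaced by the set of all nodes before $B$ other than $k$.*

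The choice of $C$ in part 3 is in line with the informal description in Section 4 of Yao et al.

For part 1, we compare the selected node $k$ with the last continuous node $j$ among $k$ and its descendants. By (1), the set $H$ must contain all remaining descendants of $j$. Omitting just those already lets $j$ pass, so $H$ contains nothing else. The retained set is then ancestral, and the argument for RESIT applies. The proofs are in Appendix A. The same lemmas give multivariate identifiability.

**Corollary 1.** *If two models with mechanisms in $\mathcal F$ satisfy Assumption A and have the same distribution, then they have the same graph.*

## 5 CONCLUSION

The correctness of MERIT depends only on the first regression that succeeds in each round, and that regression is run on an ancestral set. Hidden paths, mixture identifiability and additivity in the categorical parents therefore play no role.

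**Limitations:** Like the original, our guarantee concerns exact regressions and tests. It retains Assumption B, a condition of faithfulness type. Parts 2 and 3 are proved for repaired pruning rules, since the printed rule can return wrong parents.

# Supplementary Materials

## A PROOFS

### A.1 Theorem 1

The two lemmas use only Assumption A. The first is essentially Lemma 4 of Peters et al. [2011], and the second follows the last-child argument of Peters et al. [2014].

**Lemma 1.** *Let $\mathbf{PA}_j\subseteq U\subseteq\mathbf{ND}_j$ and $k\in U$. Then $k\in\mathbf{PA}_j$ if and only if $Z_j\not\perp\!\!\!\perp Z_k\mid Z_{U\setminus\{k\}}$.*

**Lemma 2.** *Let $A$ be ancestral. A node fits in $A$ if and only if it is a sink of $A$. A continuous node passes in $A$ if and only if it is a sink of $A$.*

*Proof of Lemma 1.* If $k$ is a parent, apply Assumption A with $S=U\setminus\{k\}$. Otherwise $Z_j$ is a function of $(Z_{U\setminus\{k\}},N_j)$, and $N_j\perp\!\!\!\perp Z_U$. □

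*Proof of Lemma 2.* If $k$ is a sink of $A$, then $\mathbf{PA}_k\subseteq A\setminus\{k\}\subseteq\mathbf{ND}_k$, so $N_k\perp\!\!\!\perp Z_{A\setminus\{k\}}$. Thus $k$ fits through its true mechanism, which has no redundant input by Lemma 1. If $k$ is continuous, its residual is $N_k-\mathbb EN_k$, so it passes.

Now suppose that $k$ has a child in $A$. List $A$ in a causal order, and let $j$ be the last child of $k$. Let $S$ be the set of nodes before $j$ other than $k$, and let $D$ be the set of nodes after $j$. No node of $D$ is a child of $k$, so $Z_D$ is a function of $(Z_j,Z_S,N_D)$. Since $N_D\perp\!\!\!\perp(Z_k,Z_j,Z_S)$, we get

$$Z_k\perp\!\!\!\perp Z_D\mid (Z_j,Z_S). \tag{3}$$

- If $k$ fits, its mechanism has all its inputs in $S\cup\{j\}$, because (3) makes every node of $D$ redundant.
- If $k$ passes, then (3) shows that its regression function has the form $g(Z_j,Z_S)$. Hence $X_k=g(Z_j,Z_S)+R$ with $R\perp\!\!\!\perp(Z_j,Z_S)$.

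In either case, condition on $Z_S=s$. For almost every $s$, either $Z_k$ is independent of $Z_j$, or its law given $Z_j$ is generated by a mechanism in $\mathcal F|_2$. This contradicts Assumption A for the edge $k\to j$ and the set $S$. □

*Proof of Theorem 1.* **Part 1.** We show by induction that $A$ stays ancestral. Consider a round that starts with an ancestral $A$, and write $D_v=\mathbf{DE}_v\cap A$. The set $A\setminus D_v$ is ancestral and has $v$ as a sink. By Lemma 2,

$$\text{every continuous }v\in A\text{ passes in }A\setminus D_v. \tag{4}$$

Fix a causal order. For the last continuous node $v$ of $A$, all of $D_v$ is categorical, so the algorithm has a pair to choose.

Let $(k,H)$ be its choice, and let $j$ be the last continuous node of $\{k\}\cup D_k$. Every node of $D_j$ is a categorical descendant of $k$. Since $k$ passes in $A\setminus H$, (1) gives $D_j\subseteq H$. By (4), the pair $(j,D_j)$ was also available, so $|H|\le|D_j|$. Therefore

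$$H=D_j.$$

In particular, $A\setminus H$ is ancestral, and Lemma 2 shows that $k$ is a sink of it. This set contains $j$, and hence every directed path from $k$ to $j$. So $j=k$ and $H=D_k$.

Removing the sink $k$ from $A\setminus H$ leaves an ancestral set, which completes the induction. Every initial segment of $\pi$ is thus ancestral, which means that no edge points backward.

**Part 2.** By part 1, a block $B$ together with the nodes before it is ancestral. The last node of $B$ in any causal order is a sink of this set. By Lemma 2, line 10 can therefore remove a node, and any node it removes is a sink. What remains is ancestral, so the same reasoning applies until $B$ is exhausted. Thus step 1 refines $\pi$ to a causal order, and step 2 is correct by Lemma 1.

**Part 3.** Under faithfulness, adjacent nodes are dependent given any set of other nodes, so (2) keeps every true parent. By Lemma 1, it discards every non-parent when $T$ consists of the nodes of $B$ that precede $i$ in the order from part 2. For a faithful distribution, PC with exact tests returns the true adjacencies [Spirtes et al., 2000, Chapter 5]. Lines 9 and 10 orient them along the causal order from part 2. □

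**Remark 2.** The second phase of MERIT prunes the parents of a continuous node $j$ as in RESIT, and it is also correct. Let $U$ be the set of predecessors of $j$. Starting from $P=U$, this phase discards $k\in P$ if $R_j(P\setminus\{k\})\perp\!\!\!\perp Z_U$. That independence implies $X_j\perp\!\!\!\perp Z_k\mid Z_{U\setminus\{k\}}$, so by Lemma 1 no parent is discarded. For a non-parent $k$, the residual is then $N_j-\mathbb EN_j$, so $k$ is discarded.

### A.2 Corollary 1

*Proof.* Whether a node fits depends only on $\mathcal F$ and the distribution. By Lemma 2, repeatedly removing a node that fits produces a causal order common to both graphs. Lemma 1 then gives each node the same parents in both. □

This argument never uses the residual test. It therefore needs no integrability, and it allows the continuous part of $\mathcal F|_2$ to be restricted, for example to linear mechanisms.

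## B MERIT ON FOUR EXAMPLES

These examples justify the formulation of Theorem 1 and are not used in its proof. Numbered assumptions are those of Yao et al. We write $\sigma(t)=1/(1+e^{-t})$ and use the following facts.

- Assumption 1 (causal minimality) follows from Assumption A, by Lemma 1.
- In Examples 1–3, the noise class consists of the translates of one law whose characteristic function has at most isolated zeros. Dividing by this function recovers the mixing law of any mixture. This gives Assumption 2: finite mixtures are identifiable, and no member of the class is a nontrivial mixture.
- Any positive conditional probabilities arise from an argmax mechanism, by taking their logarithms as $f_{v,l}$ and using Gumbel noise. The resulting variable depends on its own noise. With indicator coding, it is a function of each of its residuals in Examples 2 and 3, being the position of the only positive entry.
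- Two unbounded random variables whose difference is bounded are dependent.

**Example 1** (Assumptions 1–3 alone do not suffice). This is a parity version of a phenomenon studied by Peters [2015]. Let $N_1,N_2,N_3$ be uniform on $[0,2)$, let $\oplus$ denote addition modulo 2, and set

$$X_1=N_1,\qquad X_2=N_2,\qquad X_3=2\big(\lfloor X_1\rfloor\oplus\lfloor X_2\rfloor\big)+N_3.$$

The model is causally minimal, and the $X_i$ are pairwise independent. Let $U_1,U_2$ be the fractional parts of $X_1,X_2$, and let $U_3=N_3$. Up to a constant, each residual of $X_i$ equals $X_i$ or $U_i$. Both $U_i$ and $N_i$ are functions of $X_i$. Hence $N_i$ is dependent with exactly the residuals of $X_i$, and these are dependent on each other. So Assumption 3 holds.

However, $U_1\perp\!\!\!\perp(X_2,X_3)$, so Algorithm 1 may place $X_1$ last.

**Example 2** (Condition 3 must cover categorical variables). Let $W=(W_1,W_2)$ be a single categorical variable, uniform on $\{\pm1\}^2$. Let $X=W_1+N$ with $N$ standard Gaussian, and put $q(x)=P(W_1=1\mid X=x)=\sigma(2x)$. Generate $Y\in\{\pm1\}$ by

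$$P(Y=1\mid X,W)=q(X)+W_2\,q(X)\big(1-q(X)\big).$$

Let every categorical mechanism in $\mathcal F$ that has an input be binary. Then the two edges out of $W$ have no backward model. Given $W$, the variable $X$ is Gaussian and dependent with $Y$. Independent summands of a Gaussian variable are Gaussian or constant [Cramér, 1936], so a backward model $X=g(Y)+\varepsilon$ is impossible. Thus Assumption A holds, and $X$ does not pass with $H=\emptyset$.

In Assumption 3, condition 1 is trivial. The facts above give condition 2, and they give condition 3 for residuals of continuous variables. Condition 4 holds because $P(Y=1\mid N=n)=\tfrac12\big(q(n-1)+q(n+1)\big)$ is not constant.

Yet $(X,Y)$ has the same law as $(X,W_1)$. So $X$ passes with $H=\{W\}$, and Algorithm 1 may return the reversed order $Y,X,W$.

**Example 3** (The second claim is false as printed). Let $X$ have Student's distribution with three degrees of freedom, and let $Y_1,Y_2\in\{\pm1\}$ satisfy

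$$P(y_1,y_2\mid x)=\sigma(y_2e^x)\,\sigma(y_1y_2). \tag{5}$$

Generate this law in the order $X,Y_1,Y_2$. Then $P(Y_1=1\mid x)$ increases from $1/2$ to $\sigma(1)$, and $P(Y_2=1\mid x,y_1)=\sigma(e^x+y_1)$. The edges are $X\to Y_1$, $X\to Y_2$ and $Y_1\to Y_2$. Let these two mechanisms be the only categorical members of $\mathcal F$.

Suppose that $R-X$ is bounded. Since $X$ has polynomial tails, the events $\{R>t\}$ and $\{X>t\}$ differ by an event of probability $o(P(X>t))$ as $t\to\infty$. So the law of $(Y_1,Y_2)$ given $R>t$ tends to the limit of (5) as $x\to\infty$. The analogous statement holds in the lower tail. The limits are:

| | $P(Y_1=1)$ | $P(Y_2=1)$ | $P(Y_2=1\mid Y_1=1)$ |
|---|---|---|---|
| lower tail | $1/2$ | $1/2$ | $\sigma(1)$ |
| upper tail | $\sigma(1)$ | $1$ | $1$ |

Hence $R$ is dependent with $Y_1$, with $Y_2$, and with $Y_2$ given $Y_1=1$. This applies to $X$ minus any function of $(Y_1,Y_2)$, so Assumption A holds for both edges out of $X$.

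For the edge $Y_1\to Y_2$, the binary mechanisms in $\mathcal F|_2$ with a binary input are $y\mapsto\sigma(c+y)$ with $c>0$. The backward law is $y\mapsto\sigma(y)$, so Assumption A holds here too.

Since $Y_1\not\perp\!\!\!\perp Y_2$, the table and the facts above show that any two residuals are dependent. They also give conditions 2 and 4 of Assumption 3, and condition 1 is vacuous. All hypotheses of the original theorem are therefore met.

Algorithm 1 returns $[X,\{Y_1,Y_2\}]$, and $C=\emptyset$. But (5) gives $Y_1\perp\!\!\!\perp X\mid Y_2$, so rule (2) discards the true edge $X\to Y_1$.

**Example 4** (The printed set $C$ misses backdoor paths). Consider the graph $W\to X\to Y_1\to Y_2\leftarrow W$, in which only $X$ is continuous. The correct output of Algorithm 1 is $[\{W\},X,\{Y_1,Y_2\}]$, and again $C=\emptyset$. Rule (2) tests $X$ against $Y_2$ given $\emptyset$ or $\{Y_1\}$. Neither set blocks $X\leftarrow W\to Y_2$. So for every faithful distribution, the printed rule keeps the false edge $X\to Y_2$.
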